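# The Price of a Premise in Horn-ICE Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of rounds needed to learn an invariant depends on the number of premises in the Horn counterexamples. Although every Horn formula can be rewritten with two premises per clause, we show that the resulting hierarchy is strict: for every $k$, some class of invariants is learnable in $O(n^{k+1})$ rounds with $k$ premises but needs $2^n$ rounds with $k+1$. Later premises nevertheless cost less. If $R$ rounds suffice with $k$ premises, then $2^{O(R^{1/k}\log R)}$ suffice with any fixed number of premises, and the exponent $1/k$ cannot be lowered below $1/(k+1)$. For classes of bounded VC dimension, the hierarchy collapses to its second level up to a quasi-polynomial, while the first two levels remain exponentially apart.

## 1 Introduction

Black-box invariant synthesis is a dialogue in which a Learner conjectures annotations and a Teacher refutes them with concrete constraints. In the ICE model of Garg et al. [9], these constraints are positive examples, negative examples and implications. D'Souza, Ezudheen, Garg, Madhusudan and Neider [4] observed that procedure calls and threads require Horn constraints
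$$x_1\wedge\dots\wedge x_l\to y,$$
and built a learner for them. They bound the time spent in one round and argue that learning converges. Every round calls the verifier, so the number of rounds matters as well.

The new parameter in Horn-ICE learning is the number of premises, which grows with the number of calls in a verification condition. Horn solving usually distinguishes only linear from nonlinear clauses, because auxiliary predicates reduce any clause to clauses with two premises. We ask whether this is also the only distinction for a learner. *For a fixed class of invariants, how many rounds can one more premise cost?*

Write $R_k(\mathcal H)$ for the optimal number of rounds for a class $\mathcal H$ when counterexamples have at most $k$ premises, and put
$$G_k(R)=\max\{R_{k+1}(\mathcal H): R_k(\mathcal H)\le R\}.$$
We prove three results.

1. The second premise has an exact worst-case price, $G_1(R)=2^R-1$, attained in VC dimension one.
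2. For every fixed $k\ge2$,
$$2^{\Omega(R^{1/(k+1)})}\le G_k(R)\le 2^{O(R^{1/k}\log R)}.$$
The upper bound covers any fixed number of extra premises and does not depend on the size of the class.
3. If $\mathcal H$ has VC dimension at most $v$, then for all $K\ge 2$,
$$\log R_K=O\big(v\log^4(2R_2)+\log^2(2R_2)\log K\big).$$

Thus every premise can turn a polynomial number of rounds into an exponential one, but in bounded VC dimension only the second can. The first result is elementary, and the other two are our main contribution. All three count rounds, not computation time.

Section 2 illustrates the ideas on a recursive program. Section 3 fixes the model and treats the second premise. Section 4 separates all levels, Section 5 proves the general upper bound, and Section 6 treats bounded VC dimension.

### Related Work

The closest lower bounds are those of Feldman, Immerman, Sagiv and Shoham [6], who show that implication counterexamples can require exponentially many queries where labelled examples require subexponentially many. This concerns the step from labelled examples to $k=1$. For conjunctions of given predicates, Houdini [7] needs linearly many rounds whatever the number of premises. Auer and Long [1] study online learners that are told only that one of several predictions is wrong, and compare them with ordinary online learners. We know of no earlier separation between $k$ and $k+1$ premises for $k\ge2$, and of no subexponential simulation.

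Several of our tools are borrowed. Proposition 1 is the adversary argument behind the strong consistency dimension [2]. The class in Theorem 1 is a complemented variant of an example of Chase and Freitag [3]. Algorithm 1 combines their splitting of locally inconsistent predictors with weights exponential in the Littlestone dimension, as in [1, 10]. The use of packing bounds to find nearly homogeneous sets follows work on graphs of bounded VC dimension [8].

Terry [14] recently bounded the Littlestone dimension polynomially in the length of ladders (half-graphs), by gluing ladders that are indiscernible over one another. Her construction is the nearest relative of Section 6. Ladders alone cannot give our bounds, since the class in Theorem 1 has only logarithmically long ones.

## 2 Overview

Let $N=2^n$, and consider the following program. The pair $(j,b)$ is hidden from the Learner.

```
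P(i,a): assume (i,a) != (j,b);
        if (i > 1) { P(i-1,1); P(i-1,2); P(i-1,3) }

main:   P(N,1); P(N,2); P(N,3); assert false
```

A contract for `P` is a set of arguments on which it may return. One adequate contract omits $(j,b)$, omits one arbitrary argument $(i,a)$ for each $i>j$, and contains everything else. Let the class consist of one such contract for each $j$.

The verification conditions have three premises. Each is violated by at most one contract in the class, so learning takes $N$ rounds. Now choose the omitted arguments pseudorandomly. Two premises no longer cover all three possibilities, and we show that *every* two-premise Teacher can be satisfied in $O(n^3)$ rounds. Auxiliary predicates do not contradict this: they change the class, and the new class is hard with two premises.

The opposite direction rests on *masking*. Adding a premise $x$ to a clause makes it hold in every contract that omits $x$. A Teacher can therefore spend one premise to protect one part of the class while using the remaining premises on another part. Iterating turns $m$ successive splits of the class into $\sum_{i\le k}\binom mi$ rounds. A class that is hard for some fixed number of premises admits logarithmically many splits, which explains the exponent $1/k$.

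## 3 Learning with a Bounded Number of Premises

**Clauses and hypotheses.** Let $\mathbb D$ be a possibly infinite set of data points. As in [4], a point may include a program location, so one set can represent several annotations. A *hypothesis* is a subset of $\mathbb D$, and a *class* is a nonempty set of hypotheses.

A *$k$-clause* is a constraint $x_1\wedge\dots\wedge x_l\to y$ with $0\le l\le k$, premises $x_i\in\mathbb D$, and *head* $y\in\mathbb D\cup\{\mathit{false}\}$. We treat $\mathit{false}$ as a symbol that belongs to no hypothesis. A hypothesis *violates* the clause if it contains all premises but not the head.

**Rounds.** A *$k$-Teacher* for $\mathcal H$ holds a set of $k$-clauses that some member of $\mathcal H$ satisfies. In each round a deterministic Learner, who knows $\mathcal H$, conjectures an arbitrary subset of $\mathbb D$. The Teacher accepts if the conjecture satisfies all her clauses, and otherwise returns a violated clause of her choice.

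We let $R_k(\mathcal H)$ be the least worst-case number of conjectures, including the accepted one. Clearly $R_1\le R_2\le\cdots$, and $k=1$ is the ICE model.

**Dimensions.** The *VC dimension* of a class is the largest size of a set on which it realizes all labellings. Its *Littlestone dimension* $\mathrm{Ld}$ is the largest depth of a complete binary tree of point queries all of whose branches it realizes, with $\mathrm{Ld}(\emptyset)=-1$. We use two facts from [12].

- Positive and negative examples can force $\mathrm{Ld}(\mathcal H)$ rejections. Hence $\mathrm{Ld}(\mathcal H)\le R_1(\mathcal H)-1$.
- For every class $V$ with $\mathrm{Ld}(V)<\infty$ there is a set $f_V\subseteq\mathbb D$ such that, for every point $x$, the subclass $V[x]=\{h\in V: h\text{ and }f_V\text{ disagree on }x\}$ has smaller Littlestone dimension than $V$.

**Barriers.** A *$k$-barrier of size $t$* consists of an unsatisfiable set of $k$-clauses and hypotheses $h_1,\dots,h_t$ such that no clause is violated by two of the $h_i$.

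**Proposition 1.** *If there is a $k$-barrier of size $t$ with hypotheses in $\mathcal H$, then $R_k(\mathcal H)\ge t$.*

*Proof.* Answer each of the first $t-1$ conjectures with a barrier clause that it violates. Some $h_i$ satisfies all the returned clauses, so a Teacher holding exactly these clauses is legitimate. ∎

**Theorem 1.** *Let $K\ge2$. If $R_1(\mathcal H)\le R$, then $R_K(\mathcal H)\le1+K+\dots+K^{R-1}$. For every $R$, a class of VC dimension at most one attains this bound.*

*Proof.* Take a learner $L$ that needs at most $R$ rounds against $1$-Teachers, extended arbitrarily to impossible histories. We explore a tree of histories of length less than $R$, starting from the empty history. At each node we submit the conjecture of $L$. If it is rejected by $x_1\wedge\dots\wedge x_l\to y$, the children extend the history by the respective clauses $x_i\to y$, or by the returned clause if $l=0$.

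The conjecture violates each of these $1$-clauses, and a fixed model $h\in\mathcal H$ of the Teacher's clauses satisfies at least one. If every node were rejected, following $h$ would give $R$ rejections of $L$ by a legitimate $1$-Teacher. So some node is accepted, and there are at most $\sum_{i<R}K^i$ nodes.

For tightness, take the complete $K$-ary tree of depth $R-1$. Its root is $\mathit{false}$ and its other nodes are the points. For each node $w$, let $h_w$ omit exactly the ancestors of $w$, including $w$. No two points are shattered.

Give each node the clause whose head is that node and whose premises are its children. These clauses are unsatisfiable, and $h_w$ violates only the clause of $w$. Proposition 1 gives the lower bound on $R_K$.

Against a $1$-Teacher with model $h_w$, maintain an ancestor $u$ of $w$, initially the root, and conjecture $h_u$. The head of a counterexample is an ancestor of $u$, so $h_w$ omits it. The counterexample therefore has a premise in $h_u\setminus h_w$, which is an ancestor of $w$ strictly below $u$. Move $u$ there. This happens at most $R-1$ times. ∎

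## 4 Separating $k$ from $k+1$ Premises

The tree class cannot separate higher levels exponentially, because a ternary tree contains a large binary one. We use the class of Section 2 instead.

**Theorem 2.** *Fix $k\ge1$. For every $n$ with $2^n>k$ there is a class $\mathcal H_n=\{h_1,\dots,h_{2^n}\}$ with*
$$R_k(\mathcal H_n)=O(n^{k+1})\qquad\text{and}\qquad R_{k+1}(\mathcal H_n)=2^n.$$
*The relation $x\in h_j$ has Boolean circuits of size polynomial in $n$. The upper bound is achieved with conjectures from $\mathcal H_n$.*

**The class.** Put $q=k+1$, $N=2^n$ and $\mathbb D=[N]\times[q]$. The point $(i,a)$ lies in *column* $i$. Given a colouring $\chi:[N]^2\to[q]$, define
$$h_j=\mathbb D\setminus\{(i,\chi(j,i)): i\ge j\}.$$
A $k$-clause is *open at $j$* if its head is not one of its premises, and its head is either $\mathit{false}$ or a point in a column $i\ge j$. Put $r=(3q+1)(2q)^q\,n$.

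**Proposition 2.** *There is a colouring $\chi$, with circuits of size polynomial in $n$, that has the following property. Take any $r$ distinct indices and any $r$ $k$-clauses that use pairwise disjoint sets of columns and are open at all these indices. Then $h_j$ violates one of the clauses for one of the indices $j$.*

*Proof.* Identify $[N]^2$ with the field of order $N^2$, and choose a uniformly random polynomial of degree less than $qr^2$. Let $\chi$ be this polynomial followed by a fixed map to $[q]$ whose fibres differ in size by at most one. Any $qr^2$ entries of $\chi$ are independent, and each entry takes each value with probability at least $1/(2q)$. Every such $\chi$ has polynomial-size circuits.

Consider a clause open at $j$. Its premises in columns below $j$ belong to $h_j$. For each column $i\ge j$ that it uses, prescribe a value $\chi(j,i)=a$ as follows. If the head lies in column $i$, let $(i,a)$ be the head. Otherwise let $(i,a)$ be a point that is not a premise, which exists because $k<q$. These at most $q$ prescriptions make $h_j$ violate the clause. A violation thus has probability at least $(2q)^{-q}$.

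For fixed indices and clauses, the $r^2$ violation events depend on disjoint sets of entries, at most $qr^2$ in total. The probability that none occurs is therefore at most
$$\exp\big(-r^2(2q)^{-q}\big)=e^{-(3q+1)nr}.$$
There are at most $(Nq+1)^q\le N^{3q}$ clauses, and hence at most $2^{(3q+1)nr}$ choices of indices and clauses. The union bound is less than one. ∎

We also use the sunflower lemma [5]: among more than $q!\,p^q$ distinct sets of size at most $q$, there are $p$ whose pairwise intersections all equal one set, the *kernel*.

*Proof (of Theorem 2).* Fix $\chi$ as in Proposition 2. Consider the $q$-clauses
$$\mathit{true}\to(1,a),\qquad \bigwedge_{b\in[q]}(i-1,b)\to(i,a),\qquad \bigwedge_{b\in[q]}(N,b)\to\mathit{false},$$
for $a\in[q]$ and $1<i\le N$. They are unsatisfiable, and $h_j$ violates only the clause with head $(j,\chi(j,j))$. So $R_{k+1}\ge N$ by Proposition 1, and enumerating the class gives equality.

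Against a $k$-Teacher, always conjecture the $h_j$ of *largest* index that satisfies all counterexamples so far. Suppose there are $T$ rejections, with indices $j_1>\dots>j_T$ and clauses $c_1,\dots,c_T$. Then $h_{j_t}$ violates $c_t$ and satisfies all earlier clauses. In particular the clauses are distinct, and $c_t$ is open at every $j\le j_t$.

A set of at most $q$ columns supports at most $\gamma=3^{q^2}$ non-tautological clauses, since each point is a premise, the head, or absent. Suppose that $T>\gamma\,q!\,(2r\gamma)^q$. Then the column sets of some $2r\gamma$ of the clauses form a sunflower. Among these, choose $2r$ clauses that have the same literals in the kernel columns. Delete those literals, replacing a deleted head by $\mathit{false}$. The shortened clauses use pairwise disjoint sets of columns.

Take the clauses from the first $r$ chosen rounds and the hypotheses from the last $r$. Each of these hypotheses violates its own clause, so it falsifies every deleted literal. It also satisfies the $r$ earlier clauses, and must therefore satisfy their shortened versions. These are open at its index, contradicting Proposition 2.

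Hence $T\le\gamma\,q!\,(2r\gamma)^q=O(n^{k+1})$. ∎

## 5 Algorithm for Learning with More Premises

Theorem 1 bounds $R_K$ exponentially in $R_k$. For $k\ge2$ we can do much better. Write $\beta(k,m)=\sum_{i\le k}\binom mi$.

**Theorem 3.** *Let $1\le k\le K$ and $R_k(\mathcal H)\le R$, and let $m$ be least with $\beta(k,m)>R$. Then*
$$R_K(\mathcal H)\le\big(4(K+1)R\big)^{m+2}.$$
*Here $m\le kR^{1/k}+1$. If $2^k>R$, then also $m\le\log_2R+1$.*

We describe a learner that either finishes quickly or finds an approximate refutation. We then turn such a refutation into a $k$-barrier.

**Approximate refutations.** A hypothesis is *$s$-consistent* if on every set of at most $s$ points it agrees with some member of $\mathcal H$. In a barrier whose clauses mention at most $s$ points, $s$-consistent hypotheses can be replaced by members of $\mathcal H$.

Let $\mu$ be a finitely supported distribution on hypotheses. A $K$-clause is *cheap* if it is violated with $\mu$-probability at most $\varepsilon$. An *$\varepsilon$-refutation* of $\mu$ is a finite sequence of distinct points followed by $\mathit{false}$, in which each entry is the head of a cheap clause whose premises occur earlier.

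**The learner.** Algorithm 1 maintains a multiset $\mathcal F$ of subclasses of $\mathcal H$, where $V$ has weight $(2s)^{\mathrm{Ld}(V)}$. To *split $V$ on $Y$* is to replace $V$ by the nonempty classes $V[x]$, $x\in Y$.

> **Algorithm 1** (parameters $s\ge K+1$ and $0<\varepsilon<1$).
> Set $\mathcal F\gets\{\mathcal H\}$ and repeat:
>
> 1. While there are $V\in\mathcal F$ and a set $Y$ of at most $s$ points on which no member of $\mathcal H$ agrees with $f_V$, split $V$ on $Y$.
> 2. Let $\mu$ be the distribution of $f_V$ when $V\in\mathcal F$ is drawn in proportion to its weight.
> 3. Apply forward chaining to the cheap clauses. If it derives $\mathit{false}$, abort.
> 4. Conjecture the set of derived points, and stop if it is accepted.
> 5. On a counterexample $c$, split every $V$ whose $f_V$ violates $c$ on the points of $c$.

**Proposition 3.** *Let $d=\mathrm{Ld}(\mathcal H)<\infty$. If no finitely supported distribution on $s$-consistent hypotheses has an $\varepsilon$-refutation, then*
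$$R_K(\mathcal H)\le1+\frac{2d}{\varepsilon}\ln(2s).$$

*Proof.* A split replaces $V$ by at most $s$ classes of smaller dimension, whose total weight is at most half that of $V$. Weights are positive integers, so Step 1 terminates. Afterwards every $f_V$ is $s$-consistent, so by assumption Step 3 never aborts.

Fix a model $h\in\mathcal H$ of the Teacher's clauses. In every split, $h$ disagrees with $f_V$ on one of the splitting points. Thus $h$ always belongs to some member of $\mathcal F$, and the total weight stays at least $1$.

The conjecture satisfies all cheap clauses, so no counterexample is cheap. Step 5 therefore multiplies the total weight by at most $1-\varepsilon/2$. The initial weight is $(2s)^d$, and the bound follows. ∎

**Splitting a set of hypotheses.** Fix $\mu$ with support $\Omega$, and an $\varepsilon$-refutation ordered by $\prec$. For an entry $y$, put $B(y)=\{h\in\Omega:y\notin h\}$. Note that $B(\mathit{false})=\Omega$.

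**Proposition 4.** *Let $z$ be an entry, $0<\eta<1$, and $W\subseteq B(z)$ with $\eta\mu(W)\ge(K+1)\varepsilon$. There is a point $x\prec z$ such that*
$$\mu(W\cap B(x))>\frac{\eta\mu(W)}{K+1},\qquad \mu(W\cap B(y))\le\eta\mu(W)\ \text{ for all }y\preceq x.$$

*Proof.* Put $\theta=\eta\mu(W)/(K+1)\ge\varepsilon$. Let $x$ be the first entry with $\mu(W\cap B(x))>\theta$. It exists because $z$ qualifies. A hypothesis that omits $x$ either violates the cheap clause for $x$ or omits one of its premises. Hence
$$\mu(W\cap B(x))\le\varepsilon+K\theta\le\eta\mu(W)<\mu(W).$$
This gives $x\ne z$ and, with the minimality of $x$, the second claim. ∎

**Masking.** An *$i$-gadget for $z$* is a list of pairs $(c_a,h_a)$ of $i$-clauses and hypotheses such that:

- the clauses derive $z$ by forward chaining;
- all heads are entries $\preceq z$, and every premise also occurs as a head;
- $h_a$ satisfies $c_b$ whenever $a\ne b$.

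Its *size* is the number of pairs. A gadget for $\mathit{false}$ is a barrier.

**Proposition 5.** *Put $A=4(K+1)R$. Let $i,j\ge0$ with $\beta(i,j)\le2R$, and let $W\subseteq B(z)$ with $\mu(W)\ge\varepsilon A^j$. Then there is an $i$-gadget for $z$ of size $\beta(i,j)$ with hypotheses in $W$.*

*Proof.* We use induction on $j$. If $i=0$ or $j=0$, take the clause $\mathit{true}\to z$ and any member of $W$.

Otherwise apply Proposition 4 with $\eta=1/(4R)$ to obtain $x$. The set $W_0=W\cap B(x)$ has measure at least $\varepsilon A^{j-1}$. By induction there is an $i$-gadget $\Gamma_0$ for $x$, of size $\beta(i,j-1)$, with hypotheses in $W_0$.

Let $W_1$ consist of the members of $W$ that contain every head of $\Gamma_0$. There are at most $2R$ such heads, all $\preceq x$, so
$$\mu(W_1)\ge(1-2R\eta)\mu(W)=\mu(W)/2\ge\varepsilon A^{j-1}.$$
By induction there is an $(i-1)$-gadget $\Gamma_1$ for $z$, of size $\beta(i-1,j-1)$, with hypotheses in $W_1$.

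Add the premise $x$ to every clause of $\Gamma_1$, and concatenate the two lists. The clauses derive first $x$ and then $z$, and the new premise $x$ is a head of $\Gamma_0$. The hypotheses of $\Gamma_0$ omit $x$, so they satisfy all the modified clauses. The hypotheses of $\Gamma_1$ contain all heads of $\Gamma_0$, so they satisfy its clauses. Within $\Gamma_1$, adding a premise preserves satisfaction. The result is an $i$-gadget of size $\beta(i,j-1)+\beta(i-1,j-1)=\beta(i,j)$. ∎

*Proof (of Theorem 3).* We have $m\ge1$ and $R<\beta(k,m)\le2\beta(k,m-1)\le2R$. Take $\varepsilon=A^{-m}$ and $s=A/2$.

Suppose a distribution on $s$-consistent hypotheses had an $\varepsilon$-refutation. Proposition 5, with $W=\Omega$ and $z=\mathit{false}$, would give a $k$-barrier of size greater than $R$ on at most $2R\le s$ points. Replacing its hypotheses by members of $\mathcal H$ would contradict Proposition 1.

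So Proposition 3 applies. As $\mathrm{Ld}(\mathcal H)\le R-1$, it gives
$$R_K(\mathcal H)\le1+2(R-1)A^m\ln A\le A^{m+2}.$$
The bounds on $m$ follow from $\beta(k,j)\ge(j/k)^k$ for $j\ge k$ and $\beta(k,j)=2^j$ for $j\le k$. ∎

Taking $n=\Theta(R^{1/(k+1)})$ in Theorem 2 and $K=k+1$ in Theorems 1 and 3 yields the following.

**Corollary 1.** *$G_1(R)=2^R-1$. For every fixed $k\ge2$ there are $c,C>0$ such that, for all large $R$,*
$$c\,R^{1/(k+1)}\le\log G_k(R)\le C\,R^{1/k}\log R.$$

We have not determined the exact exponent for $k\ge2$.

## 6 Classes of Bounded VC Dimension

The classes of Section 4 are pseudorandom, and practical templates are often much simpler. For example, decision trees of bounded size over finitely many fixed numerical terms have bounded VC dimension, however large the range of the variables and thresholds. For such classes, two premises already account for the difficulty up to a quasi-polynomial.

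**Theorem 4.** *Let $\mathcal H$ have VC dimension at most $v$, where $v\ge1$. Let $R_2(\mathcal H)\le R$ and $\ell=\lfloor\log_2R\rfloor+2$. Then for every $K\ge2$,*
$$\log R_K(\mathcal H)=O\big(v\ell^4+\ell^2\log K\big),$$
*with an absolute implied constant.*

The proof builds a tree from a refutation and extracts a $2$-barrier from the tree.

**One-sided trees.** Positions in binary strings are numbered from $0$. If $w$ and $u$ first differ at position $i$, then $w$ is *left of $u$ at $i$* when $w_i=0$, and *right of $u$* when $w_i=1$. A *one-sided tree* of depth $m$ consists of points $x_u$ for $|u|\le m$ and hypotheses $h_w$ for $|w|=m$ such that:

- **(T1)** if $w$ extends $u$, then $x_u\notin h_w$;
- **(T2)** if $w$ is right of $u$, then $x_u\in h_w$;
- **(T3)** if $w$ is left of $u$ at $i$, then whether $x_u\in h_w$ depends only on $u$ and $i$.

The points need not be distinct.

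We use two classical results. First, every finite two-player game has an equilibrium in mixed strategies (Nash [13]). Second, for a distribution $\nu$ on points and $0<\delta\le1$, a class of VC dimension at most $v$ has at most $e(v+1)(2e/\delta)^v$ members at pairwise distances $\nu(h\triangle h')>\delta$ (Haussler [11]). The class is therefore covered by that many balls of radius $\delta$.

For the rest of this section, put
$$M=4\ell^2,\quad t=2^M,\quad \eta=\frac1{8t^2},\quad Q=e(v+1)(6et^2)^v,\quad A=\frac{(K+1)Q}{\eta}.$$

**Proposition 6.** *Let $\mu$ have an $\varepsilon$-refutation, and let its support $\Omega$ have VC dimension at most $v$. Suppose that $z\ne\mathit{false}$ is an entry, $m\le M$, $W\subseteq B(z)$ and $\mu(W)\ge\varepsilon A^m$. Then there is a one-sided tree of depth $m$ with hypotheses in $W$ and points $\preceq z$.*

*Proof.* We use induction on $m$. For $m=0$, take $z$ and any member of $W$. For $m\ge1$, obtain $x$ from Proposition 4.

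We need two subtrees, each compatible with the other, and we choose them simultaneously through a game. Each player picks a one-sided tree of depth $m-1$.

- Left uses hypotheses in $W\cap B(x)$ and points $\preceq x$. Left *loses* if two of its hypotheses disagree on a point of Right.
- Right uses hypotheses in $W$ and points $\preceq z$. Right *loses* if one of its hypotheses omits a point of Left.

Each player minimizes its own probability of losing. The strategy sets are finite, and nonempty by induction. Every strategy has at most $t$ nodes and at most $t$ hypotheses. We show that either player can answer any mixed strategy so as to lose with probability at most $1/3$.

Fix a mixed strategy of Left, and let $p(h)$ be the probability that $h$ omits one of Left's points. Proposition 4 gives
$$\sum_{h\in W}\mu(h)p(h)\le t\eta\mu(W).$$
By Markov's inequality, the members of $W$ with $p(h)\le1/(3t)$ have measure at least $(1-3t^2\eta)\mu(W)\ge\varepsilon A^{m-1}$. By induction Right has a strategy using only these hypotheses. It loses with probability at most $1/3$.

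Now fix a mixed strategy of Right. Let $\nu$ be the distribution of the point at a uniformly random node of Right's tree. Cover $\Omega$ by at most $Q$ balls of radius $\delta=1/(3t^2)$. One ball meets $W\cap B(x)$ in a set of measure at least $\mu(W)/A\ge\varepsilon A^{m-1}$. By induction Left has a strategy with hypotheses in that set. Each of them differs from the centre of the ball on some point of Right with probability at most $t\delta$. So Left loses with probability at most $t^2\delta=1/3$.

At an equilibrium, then, each player loses with probability at most $1/3$. Hence there is a pair of trees for which neither loses. Place them as the left and right subtrees of a root labelled $z$. Property (T1) holds at the root because $W\subseteq B(z)$. Across the two subtrees, (T2) holds because Right does not lose, and (T3) because Left does not lose. All other cases are inherited. ∎

**Proposition 7.** *From the points and hypotheses of a one-sided tree of depth $M=4\ell^2$ one can form a $2$-barrier of size at least $2^{\ell-1}$.*

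*Proof.* Let $E(u)$ be the set of positions $i$ with $u_i=1$ such that $x_u\notin h_w$ for the strings $w$ left of $u$ at $i$. This is well defined by (T3). Large sets $E(u)$ will give a chain, and small ones a binary tree.

*Case 1: for some $j<M$, the average of $|E(u)|$ over $u\in\{0,1\}^j$ is at least $\ell$.* Choose $\sigma\in\{0,1\}^j$ uniformly, and put
$$Z=\{u\in\{0,1\}^j: u_i=\sigma_i\text{ for all }i\notin E(u)\}.$$
The expectation of $|Z|$ is $2^{-j}\sum_u2^{|E(u)|}$, which is at least $2^\ell$ by convexity. Fix $\sigma$ with $|Z|\ge2^\ell$.

Suppose $u',u\in Z$ and $u'$ is left of $u$ at $i$. Since $u'_i=0$, we have $i\notin E(u')$ and so $\sigma_i=0$. Since $u_i=1$, this forces $i\in E(u)$.

List $Z$ in lexicographic order. Let $y_a$ be the point of its $a$-th member, and let $g_a$ be a hypothesis below that member. By (T1), (T2) and the preceding paragraph, $y_b\in g_a$ exactly when $b<a$. In the unsatisfiable chain
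$$\mathit{true}\to y_1\to\dots\to y_{|Z|}\to\mathit{false},$$
the hypothesis $g_a$ violates only the clause with head $y_a$. This is a barrier of size $|Z|$.

*Case 2: all these averages are less than $\ell$.* Put each position into a set $\Lambda$ independently with probability $p=1/(2\ell)$. Call a string $u$ with $|u|<M$ *free* if $|u|\in\Lambda$ and $E(u)\cap\Lambda=\emptyset$. Since $|u|\notin E(u)$, this has probability at least $p(1-p|E(u)|)$.

Let $b(w)$ count the free prefixes of $w\in\{0,1\}^M$. For uniform $w$, its expectation is at least $Mp/2=\ell$. Choose $\sigma\in\{0,1\}^M$ uniformly and independently of $\Lambda$, and put
$$Z=\{w\in\{0,1\}^M: w_j=\sigma_j\text{ for all }j<M\text{ such that }w_0\cdots w_{j-1}\text{ is not free}\}.$$
Given $\Lambda$, a string $w$ lies in $Z$ with probability $2^{b(w)-M}$. By convexity we can again fix $\Lambda$ and $\sigma$ with $|Z|\ge2^\ell$.

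Let $U$ be the set of free prefixes of members of $Z$. The longest common prefix of two distinct members of $Z$ is free, since otherwise both would continue with the same bit of $\sigma$. This has two consequences.

First, $U\cup Z$ is a rooted tree under the prefix order. Its leaves are the members of $Z$, and every node has at most two children.

Second, if $w\in Z$ does not extend $u\in U$, they first differ at a position in $\Lambda$, hence outside $E(u)$. By (T1)–(T3), for $u\in U$ and $w\in Z$ we obtain
$$x_u\notin h_w\iff w\text{ extends }u.$$

Give each $u\in U$ the clause with head $x_u$ whose premises are the points of its children in $U$. Add the clause $x_{u^*}\to\mathit{false}$ for the root $u^*$. These $2$-clauses are unsatisfiable, and for $w\in Z$ the hypothesis $h_w$ violates only the clause of the parent of $w$. Keeping one leaf for each parent of a leaf gives a barrier of size at least $|Z|/2$. ∎

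*Proof (of Theorem 4).* Take $\varepsilon=A^{-(M+1)}$ and $s=2t+K+v$. Suppose a distribution $\mu$ on $s$-consistent hypotheses has an $\varepsilon$-refutation. As $s\ge v+1$, its support $\Omega$ has VC dimension at most $v$.

Proposition 4, applied to $\Omega$ and $\mathit{false}$, gives a point $z$ with $\mu(B(z))\ge1/A=\varepsilon A^M$. Propositions 6 and 7 then give a $2$-barrier of size at least $2^{\ell-1}>R$ on fewer than $2t$ points. Replacing its hypotheses by members of $\mathcal H$ contradicts Proposition 1.

Proposition 3 therefore yields $R_K(\mathcal H)\le1+2RA^{M+1}\ln(2s)$. Since $\log A=O(vM+\log K)$ and $M=4\ell^2$, the theorem follows. ∎

By Theorem 1, $R_2$ cannot be replaced by $R_1$ in Theorem 4, even for $v=1$. Nor can $v$ be replaced by $v^{1-\alpha}$ for any $\alpha>0$: for $k=2$, the classes of Theorem 2 have $v\le n$, $\ell=O(\log n)$ and $\log_2R_3=n$. We leave the optimal power of $\ell$ open.
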